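# The price of rapid mixing in Bayesian shrinkage models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Continuous shrinkage priors are used in sparse regression in the hope of combining optimal posterior concentration with a fast block Gibbs sampler. We show that no scale mixture of normals has both properties, and we determine the trade-off between them. For an $s$-sparse vector of $p$ normal means, the smallest worst-case posterior risk among all priors whose sampler has relaxation time at most $T$ is
$$s\log(p/s)+s\,\{p/(sT)\}^{(T+1)/(2T)},$$
up to universal constants. The minimax rate therefore costs a relaxation time of order $p/\{s\log^2(p/s)\}$, and a dimension-free rate of convergence forces a risk of order at least $\sqrt{ps}$. Our lower bounds allow arbitrary dependence among the scales, and versions of them hold for general designs, for typical data and for an unknown error variance. The upper bound is attained by explicit new priors. At the minimax rate, the Normal-Gamma and Dirichlet-Laplace samplers have relaxation time at least of the order of the square of the optimal one.

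**MSC 2020 subject classifications:** Primary 60J22, 62F15; secondary 62C20.

**Keywords and phrases:** Bayesian shrinkage, convergence complexity, Gibbs sampler, posterior contraction, spectral gap.

## 1. Introduction

A shrinkage prior for high-dimensional regression is judged on two counts. Its posterior should concentrate near a sparse truth, and the Markov chain used to explore that posterior should converge quickly. The two properties have mostly been studied separately, one prior at a time. In this paper we ask how well any prior can do on both.

Consider a known $n\times p$ matrix $X$ with columns $X_1,\dots,X_p$ of unit length, and the model
$$y\mid\beta\sim N_n(X\beta,I_n),\qquad \beta\mid\tau\sim N_p(0,D_\tau),\qquad \tau\sim G. \tag{1.1}$$
Here $D_\tau=\operatorname{diag}(\tau_1,\dots,\tau_p)$, and $G$ is an arbitrary probability distribution on $(0,\infty)^p$ that does not depend on $y$. This class contains the Bayesian lasso (Park and Casella, 2008), the Normal-Gamma prior (Griffin and Brown, 2010), the horseshoe (Carvalho et al., 2010) and the Dirichlet-Laplace prior (Bhattacharya et al., 2015), with or without proper hyperpriors. Its computational appeal comes from the following algorithm.

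**Iteration $(m+1)$ of the Gibbs sampler:**

1. Draw $\tau_{m+1}$ from the conditional distribution of $\tau$ given $\beta_m$.
2. Draw $\beta_{m+1}$ from the normal conditional distribution of $\beta$ given $(\tau_{m+1},y)$.

The Bayesian lasso concentrates at a suboptimal rate (Castillo et al., 2015; Bhattacharya et al., 2016). Priors with more mass near zero can concentrate optimally (Bhattacharya et al., 2015; van der Pas et al., 2016). This led Pal and Khare (2014) to study the Normal-Gamma and Dirichlet-Laplace samplers. They proved geometric ergodicity, with a restriction on the hyperparameter in the second case. Their results leave open whether a statistically optimal prior can have a rate of convergence that remains good as $p$ grows.

To state the question precisely, define the *relaxation time*
$$T_G(y)=\sup_f\frac{\operatorname{Var}(f(\beta)\mid y)}{E[\operatorname{Var}(f(\beta)\mid\tau,y)\mid y]}, \tag{1.2}$$
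where $f$ ranges over nonconstant square integrable functions. The chain $\{\beta_m\}$ is reversible, with spectral gap $1/T_G(y)$ (Liu et al., 1994). Hence no geometric bound on its total variation distance can have a rate below $1-1/T_G(y)$ (Roberts and Tweedie, 2001). Also, $2T_G(y)-1$ is the supremum of the ratio of the variance in the Markov chain central limit theorem to the posterior variance.

Let $\Theta_s$ be the set of vectors with at most $s$ nonzero entries. Throughout, $1\le s\le p/2$. The *posterior risk* is
$$R(G)=\sup_{\theta\in\Theta_s}\mathbb E_\theta\, E\big[\|X(\beta-\theta)\|^2\mid y\big], \tag{1.3}$$
where $y\sim N_n(X\theta,I_n)$ under $\mathbb E_\theta$. In the normal means model $X=I_p$, the minimax rate is $s\log(p/s)$. For this model we prove the following.

**Theorem 1.1.** *Let $X=I_p$, and let $\mathcal R(p,s,T)$ be the infimum of $R(G)$ over all $G$ with $\sup_yT_G(y)\le T$. For every $T>1$ and $1\le s\le p/2$,*
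$$\mathcal R(p,s,T)\asymp s\log\frac ps+s\Big(\frac{p}{sT}\Big)^{\frac{T+1}{2T}},$$
*where the implied constants are universal. The upper bound is attained with independent and identically distributed $\tau_j$.*

The theorem has three immediate consequences.

- For fixed $T$, the best risk is of order $\sqrt{ps}\,(p/s)^{1/(2T)}$.
- For $T\ge\log(p/s)$, the best risk is of order $s\log(p/s)+\sqrt{ps/T}$.
- The smallest relaxation time compatible with the minimax rate is of order $p/\{s\log^2(p/s)\}$.

The obstruction is not caused by orthogonality or by unusual data. Theorem 3.2 gives a lower bound for every design, which holds with high probability for data generated from a sparse vector. For Gaussian designs with $n\gtrsim s\log p$, a risk of order $s\log p$ forces $T_G(y)\gtrsim\min(n,p)/(s\log^2p)$. If higher moments of the loss are also controlled and $n\gtrsim s\log^3p$, then $\min(n,p)$ can be replaced by $p$. Theorem 3.3 treats an unknown error variance and applies to the three-block samplers of Pal and Khare (2014).

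Most earlier work on these chains proves geometric ergodicity for particular priors; see Khare and Hobert (2013), Johndrow et al. (2020), Bhattacharya et al. (2022) and Nishimura and Suchard (2023). Lee and Zhang (2024) and Cui and Qin (2025) give quantitative upper bounds on mixing times for Bayesian lasso models. Among negative results, the closest are two. Rajaratnam and Sparks (2015) find slow mixing caused by the dependence between $\beta$ and the error variance, whereas our obstruction is present even when that variance is known. Yang et al. (2016) show, for a point mass prior, that posterior concentration need not imply rapid mixing. Here optimal concentration excludes rapid mixing throughout the class (1.1). We know of no earlier bound of this kind.

Several ingredients of the proofs have precedents. Proving a lower bound by playing the stability of a sampler against the sensitivity of its target is an idea found in El Alaoui et al. (2022). The Cramér-Rao inequality is used to pass from diffusions to two-stage Gibbs samplers in the preprint arXiv:2612.42881. Qin (2026) relates mixing for scale mixtures to the isoperimetry of the log-scale. The one-dimensional criterion of Section 4 is a form of the variational method of Chen and Wang (1997).

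Section 2 fixes notation. Section 3 proves the lower bounds, and Section 4 constructs the priors that attain the bound of Theorem 1.1. Section 5 compares these priors with the Normal-Gamma and Dirichlet-Laplace priors. Section 6 discusses the scope of the results. Three auxiliary inequalities are proved in the appendix.

## 2. Notation

The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

- $\Pi_y$, $E_y$ and $\operatorname{Var}_y$ refer to the posterior given $y$, while $\mathbb P$ and $\mathbb E$ refer to the generation of the data. We write $\mathcal E_y(f)=E_y[\operatorname{Var}_y(f\mid\tau)]$ for the denominator in (1.2).
- $H_\tau=X(X^TX+D_\tau^{-1})^{-1}X^T$. Then $0\preceq H_\tau\preceq I_n$, and $X\beta\mid\tau,y\sim N_n(H_\tau y,H_\tau)$.
- $\kappa_j=\tau_j/(1+\tau_j)$. When $X=I_p$,
$$\beta_j\mid\tau,y\sim N(\kappa_jy_j,\kappa_j),\qquad \Pi_y(d\tau)\propto\prod_{j=1}^p\sqrt{1-\kappa_j}\;e^{\kappa_jy_j^2/2}\,G(d\tau). \tag{2.1}$$
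- $\Lambda_k$ is the largest eigenvalue of any $k\times k$ principal submatrix of $X^TX$. Thus
$$\sum_{j\in K}(X_j^Tr)^2\le\Lambda_k\|r\|^2\qquad\text{for } |K|\le k,\ r\in\mathbb R^n. \tag{2.2}$$
We have $1\le\Lambda_k\le k$ and $p/n\le\Lambda_p\le 2p\Lambda_s/s$.
- $A(\mu,\mu')=\int\sqrt{d\mu\,d\mu'}$ is the Hellinger affinity.

We also use the Gaussian Poincaré inequality: if $U\sim N(\mu,\Sigma)$ and $g$ is Lipschitz, then $\operatorname{Var}g(U)\le E[\nabla g(U)^T\Sigma\nabla g(U)]$.

## 3. Lower bounds

A posterior with small risk must change a great deal when one signal is added to the data. We show that such a change is impossible if the sampler is fast and the null coordinates are shrunk strongly.

The signal is added at random. Fix $z>0$. Let $S$ be a uniformly distributed subset of $\{1,\dots,p\}$ of size $s-1$, let $J$ be uniform on its complement, and let $\epsilon\sim N_n(0,I_n)$ be independent of both. Put
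$$\theta=z1_S,\qquad\theta'=z1_{S\cup\{J\}},\qquad y=X\theta+\epsilon,\qquad y'=y+zX_J, \tag{3.1}$$
and write $r=X(\beta-\theta)$ and $r'=X(\beta-\theta')$.

Given $(\theta,y)$, the index $J$ is uniform on a set of size at least $p/2$. Hence, for nonnegative functions $g_j$,
$$\mathbb E\,g_J(\theta,y)\le\frac2p\,\mathbb E\sum_{j=1}^pg_j(\theta,y). \tag{3.2}$$
Given $(\theta',y')$, the index $J$ is uniform on the support of $\theta'$. Hence, by (2.2),
$$\mathbb E\,E_{y'}(X_J^Tr')^2\le\Lambda_sR(G)/s. \tag{3.3}$$

### 3.1. The normal means model

The first proposition holds for every design.

**Proposition 3.1.** *Let $y,y'\in\mathbb R^n$, and let $A_\tau$ be the affinity between $\Pi_y(\cdot\mid\tau)$ and $\Pi_{y'}(\cdot\mid\tau)$. Then*
$$1-A(\Pi_y,\Pi_{y'})^2\le T_G(y')\,E_y[1-A_\tau^2]. \tag{3.4}$$
*Moreover, $1-A_\tau^2\le d^TH_\tau d/4$, where $d=y'-y$.*

*Proof.* The likelihood does not involve $\tau$, so the density of the joint posterior $\Pi_y$ with respect to $\Pi_{y'}$ is a function of $\beta$ alone. Let $f$ be its square root. Then $\operatorname{Var}_{y'}f=1-A(\Pi_y,\Pi_{y'})^2$.

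The density ratio of the two $\tau$-marginals is $E_{y'}[f^2\mid\tau]$, and $A_\tau^2=E_{y'}[f\mid\tau]^2/E_{y'}[f^2\mid\tau]$. Therefore
$$\mathcal E_{y'}(f)=E_{y'}\big[E_{y'}[f^2\mid\tau]\,(1-A_\tau^2)\big]=E_y[1-A_\tau^2],$$
and (3.4) follows from (1.2). Finally, the two conditional distributions are normal with a common covariance matrix, which gives $A_\tau^2=\exp(-d^TH_\tau d/4)$. $\square$

Now let $X=I_p$. Fix $j$ and all coordinates of the data except the $j$th. Let $w(t)$ be the posterior mean of $\kappa_j$ when that coordinate equals $t$. By (2.1), $w$ is positive, even and nondecreasing in $|t|$, and the posterior mean of $\beta_j$ is $tw(t)$. The next proposition limits how quickly the shrinkage can be switched off.

**Proposition 3.2.** *If $\sup_yT_G(y)\le T$, then for all $t>0$,*
$$t^2w(t)\le\max\Big\{1,\ \big(2Tw(0)t^2\big)^{(T+1)/2}\Big\}.$$

*Proof.* The posterior at $t$ has density $e^{t\beta_j}/Z(t)$ with respect to the posterior at $0$, where
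$$\log Z(t)=\int_0^tuw(u)\,du.$$
Let $t_0=(2Tw(0))^{-1/2}$. The squared affinity between the posteriors at $0$ and $2t_0$ is $Z(t_0)^2/Z(2t_0)$. By Proposition 3.1, it is at least $1-Tt_0^2w(0)=1/2$. Since $w$ is nondecreasing on $[0,\infty)$,
$$\log2\ge\int_{t_0}^{2t_0}uw(u)\,du-\int_0^{t_0}uw(u)\,du\ge t_0^2w(t_0).$$
This proves the claim for $t\le t_0$.

Next take $f=\beta_j$ in (1.2). Its variance is $(\log Z)''(t)=(tw(t))'$, and its expected conditional variance is $w(t)$. Hence $tw'(t)\le(T-1)w(t)$, so that $t^2w(t)/t^{T+1}$ is nonincreasing. For $t\ge t_0$ we obtain $t^2w(t)\le(t/t_0)^{T+1}$, as required. $\square$

**Theorem 3.1.** *Let $X=I_p$ and $\sup_yT_G(y)\le T$. Then*
$$R(G)\ge c\,s\log\frac ps+c\,s\Big(\frac p{sT}\Big)^{\frac{T+1}{2T}}.$$

*Proof.* We may assume that $R=R(G)<\infty$. Put $v=4R/s+16$, and use (3.1) with $z=2\sqrt v$. The vectors $y$ and $y'$ agree outside coordinate $J$, so they define the same function $w$ for that coordinate. Let $t=y'_J$.

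Since $w(0)\le E_y\kappa_J\le E_y(\beta_J-\theta_J)^2$, (3.2) gives $\mathbb E\,w(0)\le2R/p$. By (3.3), $\mathbb E(tw(t)-z)^2\le R/s$. Also $\mathbb E(t-z)^2=1$. By Markov's inequality, the three events
$$w(0)\le\frac{8R}{p},\qquad tw(t)\ge\frac z2,\qquad \frac z2\le t\le\frac{3z}2$$
fail with probabilities at most $1/4$, $1/4$ and $1/16$. So there is an outcome in which all three occur.

For that outcome, $t^2w(t)\ge v>1$, $t^2\le9v$ and $w(0)\le2sv/p$. Proposition 3.2 gives $v\le(36Tsv^2/p)^{(T+1)/2}$. Since $T\ge1$, it follows that
$$\frac{4R}s+16\ge\frac1{36}\Big(\frac p{sT}\Big)^{\frac{T+1}{2T}}. \tag{3.5}$$

Every estimator satisfies $\sup_{\theta\in\Theta_s}\mathbb E_\theta\|\hat\theta-\theta\|^2\ge cs\log(ep/s)$ (Birgé and Massart, 2001). Applied to the posterior mean, this gives $R\ge cs\log(ep/s)$. Combining it with (3.5) proves the theorem. $\square$

### 3.2. General designs

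The next proposition locates a bottleneck at one specified response.

**Proposition 3.3.** *Let $y'=y+d$ and $u=d^TX\beta-u_0$, where $u_0\in\mathbb R$. Put $\Delta=E_y[u^21_{\{|u|>1\}}]$, and suppose that $\Pi_{y'}(|u|<2)\le1/2$. Then*
$$T_G(y')\ge\frac1{100\Delta}.$$
*If $\Delta\le1/100$, there is also a point $y''$ on the segment from $y$ to $y'$ at which $f=\min\{1,(2-|u|)_+\}$ satisfies*
$$E_{y''}f=\tfrac12,\qquad\operatorname{Var}_{y''}f\ge\tfrac15,\qquad\mathcal E_{y''}(f)\le100\Delta\operatorname{Var}_{y''}f.$$

*Proof.* Since $T_G\ge1$, we may assume that $\Delta\le1/100$. For $t\in[0,1]$, let the subscript $t$ refer to the response $y+td$. The joint posterior $\Pi_t$ has density $e^{tu}/Z_t$ with respect to $\Pi_0$, for a constant $Z_t$. As $\Pi_0(|u|>1)\le\Delta$,
$$E_tf^2\ge\frac{0.99}{eZ_t},\qquad\Pi_t(0<f<1)\le\frac{e^2\Delta}{Z_t}.$$

Given $\tau$, the variable $u$ is normal, with a variance $v_\tau=d^TH_\tau d$ that does not depend on $t$. Both $u^2$ and $1_{\{|u|>1\}}$ increase with $|u|$, so they are positively correlated. Hence
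$$v_\tau\,\Pi_0(|u|>1\mid\tau)\le E_0[u^21_{\{|u|>1\}}\mid\tau].$$
The Gaussian Poincaré inequality now gives
$$\mathcal E_t(f)\le E_t[v_\tau1_{\{1<|u|<2\}}]\le\frac{e^2}{Z_t}E_0[v_\tau1_{\{|u|>1\}}]\le\frac{e^2\Delta}{Z_t}.$$
Since $e^3/0.99<21$, we obtain
$$\max\{\mathcal E_t(f),\ \Pi_t(0<f<1)\}\le21\Delta\,E_tf^2. \tag{3.6}$$

At $t=1$, the Cauchy-Schwarz inequality gives $(E_1f)^2\le\Pi_1(f>0)E_1f^2\le E_1f^2/2$. Thus $\operatorname{Var}_1f\ge E_1f^2/2$, and $T_G(y')\ge1/(42\Delta)$.

Finally, $E_0f\ge0.99$ and $E_1f\le1/2$, so by continuity $E_tf=1/2$ for some $t$. For this $t$, the right side of (3.6) is at most $10.5\Delta$. Hence $\operatorname{Var}_tf=\frac14-E_t[f(1-f)]\ge\frac14(1-10.5\Delta)\ge\frac15$, and the last claim follows. $\square$

Define the following stronger version of the risk:
$$R^*(G)=\sup_{\theta\in\Theta_s}\Big(\mathbb E_\theta E_y\|X(\beta-\theta)\|^{2(1+\log p)}\Big)^{1/(1+\log p)}.$$
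For example, $R^*(G)\lesssim s\log p$ if $\mathbb E_\theta\Pi_y(\|X(\beta-\theta)\|^2>Cs\log p+x)\le e^{-cx}$ for all $x>0$ and $\theta\in\Theta_s$.

**Theorem 3.2.** *Let $X$ be arbitrary, $R\ge s$ and $0<\eta<1$. Suppose that one of the following holds:*

*(i) $R(G)\le R$ and $k=p$;*

*(ii) $R^*(G)\le R$, and $k\le p$ is an integer with $k\ge44\Lambda_s\Lambda_kR^2/(\eta s)$.*

*Then there is a $\theta\in\Theta_s$ such that, with $\mathbb P_\theta$-probability at least $1-\eta$,*
$$T_G(y)\ge T_*:=\frac{\eta^2\,ps}{12800\,\Lambda_s\Lambda_kR^2}.$$

*Proof.* Use (3.1) with $z^2=16\Lambda_sR/(\eta s)\ge16$. We apply Proposition 3.3 to $u=zX_J^Tr=z^2+zX_J^Tr'$. If $|u|<2$, then $|X_J^Tr'|>z/2$. Hence, by (3.3) and Markov's inequality,
$$\mathbb P\big(\Pi_{y'}(|u|<2)>\tfrac12\big)\le\frac{8\Lambda_sR}{sz^2}=\frac\eta2. \tag{3.7}$$

Let $K=\{j:|X_j^Tr|>1/z\}$ and $U=\sum_{j\in K}(X_j^Tr)^2$. By (3.2), $\mathbb E\Delta\le(2z^2/p)\,\mathbb E E_yU$. We claim that $\mathbb EE_yU\le2\Lambda_kR$.

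**Case 1:** (i) holds. The claim is immediate from (2.2).

**Case 2:** (ii) holds. If $|K|\le k$, then $U\le\Lambda_k\|r\|^2$. If $|K|>k$, then (2.2) applied to $k$ elements of $K$ gives $\|r\|^2\ge k/(z^2\Lambda_k)\ge eR$, while $U\le p\|r\|^2$. In both situations,
$$U\le\Lambda_k\|r\|^2+p\|r\|^2\Big(\frac{\|r\|^2}{eR}\Big)^{\log p}.$$
Taking expectations gives $\mathbb EE_yU\le\Lambda_kR+R$, which proves the claim.

By Markov's inequality, with probability at least $1-\eta/2$,
$$100\Delta\le\frac{800z^2\Lambda_kR}{\eta p}=\frac1{T_*}.$$
Together with (3.7) and Proposition 3.3, this shows that $T_G(y')\ge T_*$ with probability at least $1-\eta$. The same bound therefore holds conditionally on some value of $\theta'$. $\square$

For a Gaussian matrix with normalized columns and $n\ge Ck\log p$, one has $\Lambda_k\le C$ and $\Lambda_p\le C(1+p/n)$ with high probability (Vershynin, 2018). This yields the statements about Gaussian designs in Section 1.

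**Remark 1.** The slow mixing is not confined to sets of negligible posterior probability. Suppose that $T_*\ge1$. On the event used in the proof, the second part of Proposition 3.3 applies. After one signal is reduced in size, a function with values in $[0,1]$, posterior mean $1/2$ and variance at least $1/5$ has lag-one autocorrelation at least $1-1/T_*$. When $X=I_p$, this function is a smoothed indicator that one coefficient is close to zero.

**Remark 2.** Contraction in probability is enough to force polynomial slowness. Let $R\ge s$. Suppose only that, for every $\theta\in\Theta_s$, the event $\{\Pi_y(\|r\|^2\le R)\ge1/2\}$ has probability at least $3/4$. Let $T=\sup_yT_G(y)$ be finite.

The Gaussian Poincaré inequality gives $\mathcal E_y(\|r\|)\le1$, so $\operatorname{Var}_y\|r\|\le T$. A mean and a median differ by at most one standard deviation. Hence $E_y\|r\|^2\le2R+3T$ on the above event.

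Now repeat the proof of case (i) with $\eta=1/4$ and with $2R+3T$ in place of $R$. Insert the indicator of the event for $(\theta,y)$ into (3.2), and that for $(\theta',y')$ into (3.3). The total failure probability is at most $3/4$, and we obtain
$$T\ge c\min\{B/R^2,\ B^{1/3}\},\qquad B=ps/(\Lambda_s\Lambda_p).$$

### 3.3. Unknown error variance

In this subsection we take the model in the form used by Pal and Khare (2014):
$$y\mid\beta,\sigma^2\sim N_n(X\beta,\sigma^2I_n),\qquad\beta\mid\sigma^2,\tau\sim N_p(0,\sigma^2D_\tau), \tag{3.8}$$
where $\sigma^2\sim\text{Inverse-Gamma}(\alpha,\xi)$ is independent of $\tau\sim G$. The true variance is $1$. The function $f$ in (1.2) may now depend on $(\beta,\sigma^2)$. Inequality (3.4) holds with the same proof.

**Theorem 3.3.** *In the model (3.8), let $n\ge64$, $0<\alpha\le n/2$, $\xi>0$ and $R\ge\max\{s,R(G)\}$. There is a $\theta\in\Theta_s$ such that, with $\mathbb P_\theta$-probability at least $1/2$,*
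$$T_G(y)\ge\frac{c\,ps}{\Lambda_s\Lambda_pR^2}.$$

*Proof.* Use (3.1) with $z^2=640\Lambda_sR/s$, so that $1\le z^2\le640R$. Let $B=\{|X_J^Tr|>z/2\}$. By the Cauchy-Schwarz inequality,
$$A(\Pi_y,\Pi_{y'})^2\le2\Pi_y(B)+2\Pi_{y'}(B^c).$$
By (3.2), (3.3) and $\Lambda_p\le2p\Lambda_s/s$, the right side has expectation at most $40\Lambda_sR/(sz^2)=1/16$. So the left side of (3.4) is at least $1/2$ with probability at least $7/8$.

To bound the right side of (3.4), fix $\tau$ and write
$$H=H_\tau,\qquad \nu=n/2+\alpha,\qquad Q=y^T(I_n-H)y+2\xi.$$
Let $Q_j$ be the value of $Q$ at $y+zX_j$, and let $A_{\tau,j}$ be the conditional affinity between the posteriors at $y$ and $y+zX_j$. Integrating out $\beta$ and $\sigma^2$ gives
$$A_{\tau,j}^2=\bigg\{\frac{QQ_j}{\big(\frac12(Q+Q_j)+\frac14z^2X_j^THX_j\big)^2}\bigg\}^{\nu}.$$
Since $1\le\nu\le n$, Bernoulli's inequality yields
$$1-A_{\tau,j}^2\le n\Big\{\frac{(Q_j-Q)^2}{Q^2}+\frac{z^2X_j^THX_j}{Q}\Big\}.$$
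Now $(Q_j-Q)^2\le8z^2\{X_j^T(y-Hy)\}^2+2z^4$ and $\|y-Hy\|^2\le Q$. Hence
$$\sum_j(1-A_{\tau,j}^2)\le n\Big\{\frac{8z^2\Lambda_p}Q+\frac{2pz^4}{Q^2}+\frac{z^2\Lambda_p\operatorname{tr}H}Q\Big\}. \tag{3.9}$$
Put
$$V_\tau=E_y[\|r\|^2\mid\tau]=\|Hy-X\theta\|^2+\frac{Q\operatorname{tr}H}{2\nu-2}.$$
We work on the event $\Omega=\{\|\epsilon\|^2\ge n/2\}$, which has probability at least $1-8/n\ge7/8$.

**Case 1:** $Q\ge n/8$. Then $\operatorname{tr}H\le16V_\tau$. Since $p\le n\Lambda_p$, the sum in (3.9) is at most $Cz^2\Lambda_p(z^2+V_\tau)$.

**Case 2:** $Q<n/8$. Then $\|Hy-X\theta\|\ge\|\epsilon\|-\sqrt Q\ge\sqrt{n/8}$. The sum is at most $p\le n\Lambda_p\le8\Lambda_pV_\tau$.

By (3.2), the two cases give
$$\mathbb E\big[1_\Omega\,E_y(1-A_{\tau,J}^2)\big]\le\frac{Cz^2\Lambda_pR}p.$$
Apply Markov's inequality at level $1/4$, use (3.4), and condition on a suitable value of $\theta'$. $\square$

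**Remark 3.** In practice, $\beta$ and $\sigma^2$ may be drawn separately, and the scales and their hyperparameters may be updated in several Gibbs or Metropolis steps given $(\beta,\sigma^2)$. Such chains need not be reversible. By Proposition A2, they still need at least $T_G(y)/8$ iterations before all autocorrelations fall below $1/2$. This covers both samplers of Pal and Khare (2014).

## 4. Priors that attain the bound

In this section $X=I_p$ and the error variance is known. Fix $T>1$, and put
$$\delta=\frac2{T-1},\qquad L=\max\{40,\ \log(1/\delta)\}.$$
Note that $e^{-L}\le3/T$. For a scale parameter $M$, we let $\kappa_1,\dots,\kappa_p$ be independent, with density proportional to
$$(1-\kappa)^{-1/2}e^{-W(M\kappa)},\qquad x_0/M<\kappa<1. \tag{4.1}$$
The number $x_0$ and the continuous function $W$ are chosen in one of two ways.

- **Prior I**, used if $\delta>e^{-40}$. Here $M>0$, $x_0=0$ and
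$$W'(x)=x^\delta-\frac{5\delta}{4x}.$$
- **Prior II**, used if $\delta\le e^{-40}$, so that $\delta=e^{-L}$. Here $M\ge8L$, $x_0=(100\delta)^2$ and
$$W(x)=x+\tfrac32\log x\quad(x\le L),\qquad W'(x)=10x^\delta-\frac{5\delta}{4x}\quad(x>L).$$

The term $x^\delta$ releases the shrinkage at the polynomial speed permitted by Proposition 3.2. Prior II adds a spike, with the same power law as the horseshoe, which reduces the risk at zero by a further factor of order $T$.

The $\beta$-chain is a product of $p$ independent chains, each with a positive self-adjoint operator. Its relaxation time is the largest of their relaxation times, and its risk at any $\theta$ is the sum of their risks. We therefore consider one coordinate and drop the index. By (2.1), the posterior density of $x=M\kappa$ is
$$\rho(x)\propto e^{\lambda x-W(x)},\qquad x_0<x<M,\qquad\text{where }\lambda=\frac{y^2}{2M}. \tag{4.2}$$

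### 4.1. Relaxation time

Define
$$q(x)=\delta\,\frac{\lambda x+1/4}{x^2},\qquad\mathcal F_{x_1,x_2}(\phi)=\int_{x_1}^{x_2}\frac{\phi'^2-q\phi^2}{\rho}\,dx.$$

**Proposition 4.1.** *Suppose that $\mathcal F_{x_0,M}(\phi)\ge0$ for every Lipschitz function $\phi$ with compact support in $(x_0,M)$. Then $T_G(y)\le T$.*

*Proof.* It suffices to consider bounded $f$ in (1.2). Let $F(x)=E_y[f\mid x]$. The Fisher information of the family $N(xy/M,x/M)$ with respect to $x$ is
$$\frac{2\lambda}x+\frac1{2x^2}=(T-1)q(x).$$
By the Cramér-Rao inequality, $F'(x)^2\le(T-1)q(x)\operatorname{Var}_y(f\mid x)$.

Let $[x_1,x_2]\subset(x_0,M)$, and let $\bar F$ be the $\rho$-weighted average of $F$ over this interval. Set $\phi(x)=\int_x^{x_2}(F-\bar F)\rho$ on the interval and $\phi=0$ elsewhere. Since $\phi$ vanishes at both endpoints, integration by parts gives
$$V:=\int_{x_1}^{x_2}(F-\bar F)^2\rho=\int\frac{\phi'^2}\rho=\int\phi F'.$$
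By the Cauchy-Schwarz inequality and the hypothesis,
$$V^2\le\int\frac{q\phi^2}\rho\int\frac{F'^2\rho}q\le V\,(T-1)\,\mathcal E_y(f).$$
Letting the interval increase to $(x_0,M)$, we get $\operatorname{Var}_yF\le(T-1)\mathcal E_y(f)$. The result follows because $\operatorname{Var}_yf=\mathcal E_y(f)+\operatorname{Var}_yF$. $\square$

**Proposition 4.2.** *For both priors, $T_G(y)\le T$ for every $y$.*

*Proof.* We verify the hypothesis of Proposition 4.1. On an interval where $W'=Kx^\delta-5\delta/(4x)$ for a constant $K$, let
$$h(x)=\lambda-Kx^\delta+\frac\delta{4x}.$$
Then $h+W'-\lambda=-\delta/x$, and hence
$$h'+h(h+W'-\lambda)+q=-\frac{\delta^2}{4x^2}\le0. \tag{4.3}$$
For Prior I, Proposition A1 applied on an interval containing the support of $\phi$ completes the proof.

For Prior II, (4.3) holds on $(L,M)$ with $K=10$. Since $10L^\delta-\delta/(4L)\ge9$, Proposition A1 gives
$$\mathcal F_{L,M}(\phi)\ge(9-\lambda)\frac{\phi(L)^2}{\rho(L)}. \tag{4.4}$$
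On $(x_0,L]$ we have $\rho(x)\propto x^{-3/2}e^{\ell x}$, where $\ell=\lambda-1$. Note also that $\log(L/x_0)\le3L$. We consider three ranges of $\lambda$.

**Case 1:** $\lambda\le3/2$.

Let $D=\int_{x_0}^L\phi'^2/\rho+\phi(L)^2/\rho(L)$. For $x\le t\le L$ we have $\rho(t)/\rho(x)\le e^{L/2}(x/t)^{3/2}$. Writing $\phi(x)=\phi(L)-\int_x^L\phi'$ and using the Cauchy-Schwarz inequality, we get
$$\frac{\phi(x)^2}{\rho(x)}\le D\,\frac{\rho(L)+\int_x^L\rho}{\rho(x)}\le3xe^{L/2}D.$$
Since $L\ge40$, it follows that
$$\int_{x_0}^L\frac{q\phi^2}\rho\le3e^{-L/2}\Big(\frac{3L}2+\frac{3L}4\Big)D\le D.$$
Thus $\mathcal F_{x_0,L}(\phi)\ge-\phi(L)^2/\rho(L)$. Adding (4.4) gives $\mathcal F_{x_0,M}(\phi)\ge0$.

**Case 2:** $3/2<\lambda\le9$.

We derive two bounds that hold for every $\lambda>3/2$. In this range, $\ell\ge1/2$ and $\lambda\le3\ell$. Let $\Phi(x)=\int_{x_0}^x\rho$. Splitting this integral at $x/2$ gives, for $x\le L$,
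$$\frac{\Phi(x)}{\rho(x)}\le\frac{x^{3/2}e^{-\ell x/2}}{50\,\delta}+3\min\Big\{x,\frac1\ell\Big\}. \tag{4.5}$$
Therefore
$$\begin{aligned}
\int_{x_0}^L\frac{q\Phi}\rho
&\le\frac1{50}\int_0^\infty\Big(\lambda x+\frac14\Big)x^{-1/2}e^{-\ell x/2}\,dx+3\delta\Big(\frac\lambda\ell+\frac14\Big)\log\frac L{x_0}\\
&\le\Big(\frac\lambda\ell+\frac14\Big)\Big(\frac1{50}\sqrt{\frac{2\pi}\ell}+9Le^{-L}\Big)\le\frac12.
\end{aligned}$$
For $x\le x_1\le L$, the Cauchy-Schwarz inequality gives $\phi(x)^2\le\Phi(x)\int_{x_0}^{x_1}\phi'^2/\rho$. Hence
$$\mathcal F_{x_0,x_1}(\phi)\ge\frac12\int_{x_0}^{x_1}\frac{\phi'^2}\rho\ge\frac{\phi(x_1)^2}{2\Phi(x_1)}. \tag{4.6}$$
When $\lambda\le9$, we take $x_1=L$ and add (4.4).

**Case 3:** $\lambda>9$.

Now $\ell>8$, so $\ell e^{L-\ell L/4}\le\ell e^{-\ell L/8}\le8e^{-L}$. It follows that the first term in (4.5) is at most $1/\ell$ at $x=L/2$. By (4.6),
$$\mathcal F_{x_0,L/2}(\phi)\ge\frac\ell8\,\frac{\phi(L/2)^2}{\rho(L/2)}. \tag{4.7}$$
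On $[L/2,L]$, let $h$ increase linearly from $\ell/8$ to $\ell-2$. On this interval,
$$h'\le\frac{2\ell}L,\qquad q\le\frac{3\ell}L,\qquad h+W'-\lambda\le-2+\frac3L\le-1.$$
So the left side of (4.3) is at most $5\ell/L-\ell/8\le0$. Proposition A1 gives
$$\mathcal F_{L/2,L}(\phi)\ge(\lambda-3)\frac{\phi(L)^2}{\rho(L)}-\frac\ell8\,\frac{\phi(L/2)^2}{\rho(L/2)}.$$
Adding (4.4) and (4.7), we obtain $\mathcal F_{x_0,M}(\phi)\ge6\phi(L)^2/\rho(L)\ge0$. $\square$

### 4.2. Posterior risk

For $\theta\in\mathbb R$, let $\varrho(\theta)=\mathbb E_\theta E_y(\beta-\theta)^2$ be the risk in one coordinate.

**Proposition 4.3.** *For both priors and every $M\ge8L$,*
$$\varrho(0)\le\frac C{TM},\qquad\sup_\theta\varrho(\theta)\le CM^{1+\delta}.$$
*For Prior I with $M=1$, we have $\sup_\theta\varrho(\theta)\le12$.*

*Proof.* We first show that
$$E_y[x]\le Ce^{-L}\qquad\text{when }\lambda\le1/2. \tag{4.8}$$
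For Prior I, $W'(x)\ge1+\delta\{\log x-5/(4x)\}\ge1$ when $x\ge3$. Proposition A3 then gives $E_y[x]\le5$, which suffices because $L=40$. For Prior II, $e^{-W(x)}\le x^{-3/2}e^{-x}$ throughout, with equality for $x\le L$. Hence
$$E_y[x]\le\frac{\int_0^\infty x^{-1/2}e^{-x/2}\,dx}{e^{-1}\int_{x_0}^1x^{-3/2}\,dx}\le C\delta.$$
This proves (4.8).

By (2.1), $E_y\beta^2\le(1+y^2)E_y\kappa$. Using (4.8) for $y^2\le M$, and then $M\ge8L$, we get
$$\varrho(0)\le\frac{Ce^{-L}}M+\mathbb E_0\big[(1+y^2)1_{\{y^2>M\}}\big]\le\frac{Ce^{-L}}M+Ce^{-M/4}\le\frac C{TM}.$$

For general $\theta$, the inequality $(\beta-\theta)^2\le2(\beta-y)^2+2(y-\theta)^2$ and (2.1) give
$$\varrho(\theta)\le4+2\sup_y\,y^2E_y[1-\kappa]. \tag{4.9}$$
If $\lambda\le20M^\delta$, then $y^2\le40M^{1+\delta}$. Suppose instead that $\lambda>20M^\delta$. Both priors satisfy $W'\le10M^\delta$ on $[1,M]$, so $(\log\rho)'\ge\lambda/2$ there. By Proposition A3,
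$$E_y[M-x\mid x\ge1]\le2/\lambda.$$
Both priors also satisfy $\int_{x_0}^1e^{-W}\le e^{L-W(1)}$. For Prior I this holds because $W'\le1$ on $(0,1]$, and for Prior II it follows by integrating $x^{-3/2}$. Consequently,
$$\Pi_y(x<1)\le\frac{\int_{x_0}^1\rho}{\int_{M-1}^M\rho}\le e^{L-\lambda(M-2)/2}\le e^{-\lambda M/4}=e^{-y^2/8}.$$
Since $y^2(1-\kappa)=2\lambda(M-x)$, we get $y^2E_y[1-\kappa]\le4+y^2e^{-y^2/8}\le7$. The second bound now follows from (4.9).

Finally, take Prior I with $M=1$, so that $W'\le1$ throughout. If $\lambda\le2$, then $y^2\le4$. If $\lambda>2$, then $(\log\rho)'\ge\lambda/2$, and Proposition A3 gives $y^2E_y[1-\kappa]\le4$. Again (4.9) applies. $\square$

Propositions 4.2 and 4.3 yield the upper bound.

**Theorem 4.1.** *Let $X=I_p$ and $T>1$. There is a prior of the form (4.1) such that $\sup_yT_G(y)\le T$ and*
$$R(G)\le C\,s\log\frac ps+C\,s\Big(\frac p{sT}\Big)^{\frac{T+1}{2T}}.$$

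*Proof.* We may assume that $T\le p/s$, because the prior for $T=p/s$ serves for all larger $T$. Put $N=p/(sT)$ and $M_1=N^{1/(2+\delta)}$. Then
$$N/M_1=M_1^{1+\delta}=N^{(T+1)/(2T)}.$$
The bound on the relaxation time is Proposition 4.2. By Proposition 4.3,
$$R(G)\le Cs\,(N/M+M^{1+\delta})\qquad\text{for }M\ge8L.$$

If $M_1\ge8L$, take $M=M_1$.

If $M_1<8L$ and $T\ge2$, take $M=8L$. Then $\delta\le2$ and $\delta\log L\le C$, so $M^{1+\delta}\le CL\le C\log(p/s)$. Also $N/M\le N/M_1$.

If $M_1<8L$ and $T<2$, then $L=40$, and we take Prior I with $M=1$. Its risk is at most $12p\le24sN\le CsN/M_1$. $\square$

Theorem 1.1 follows from Theorems 3.1 and 4.1.

## 5. The Normal-Gamma and Dirichlet-Laplace models

Under the Normal-Gamma prior, the $\tau_j$ are independent $\text{Gamma}(a,b)$ variables. Under the Dirichlet-Laplace prior, $\tau_j=\psi_jU_j^2$ with independent $\psi_j\sim\text{Exp}(1/2)$ and $U_j\sim\text{Gamma}(a,1/2)$ (Bhattacharya et al., 2015). Pal and Khare (2014) introduced negative fractional powers of $|\beta_j|$ as drift functions. Used as test functions, the same powers show that these priors are far from the optimal trade-off.

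**Proposition 5.1.** *Let $X=I_p$ and $0<a\le1/4$. Let $G$ be the Dirichlet-Laplace prior, or the Normal-Gamma prior with $b$ fixed. Then for every $y$,*
$$T_G(y)\ge c\,a^{-2}\ge c'\,\{p/R(G)\}^2,$$
*where $c'>0$ depends at most on $b$.*

*Proof.* For both priors, $G(1\le\tau_1\le8)$ is at least a constant multiple of $a$. By (2.1),
$$E_y\beta_1^2\ge E_y\kappa_1\ge\int\kappa_1\sqrt{1-\kappa_1}\,dG.$$
So the risk at $\theta=0$ is at least a constant multiple of $pa$. This gives the second inequality.

Let $\gamma=a$ for the Normal-Gamma prior and $\gamma=a/2$ for the Dirichlet-Laplace prior. Then $E_y\kappa_1^{-\eta}$ is finite for $\eta<\gamma$ and tends to infinity as $\eta\uparrow\gamma$. Take $f=|\beta_1|^{-\eta}$. Let $m_\eta(\mu)=E|Z+\mu|^{-\eta}$ with $Z\sim N(0,1)$. This function is positive and jointly continuous for $0\le\eta\le1/2$. By (2.1),
$$E_y[f^2\mid\tau]=\kappa_1^{-\eta}m_{2\eta}(\sqrt{\kappa_1}\,y_1),\qquad E_y[f\mid\tau]^2=\kappa_1^{-\eta}m_\eta(\sqrt{\kappa_1}\,y_1)^2.$$
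As $\eta\uparrow\gamma$, the mean $E_yf$ stays bounded, and the measure $\kappa_1^{-\eta}\,d\Pi_y$, once normalized, concentrates at $\kappa_1=0$. Hence
$$\frac1{T_G(y)}\le1-\frac{m_\gamma(0)^2}{m_{2\gamma}(0)}=1-\frac{\Gamma(\frac{1-\gamma}2)^2}{\Gamma(\frac12)\,\Gamma(\frac12-\gamma)}\le C\gamma^2.\qquad\square$$

For the Normal-Gamma prior, this ratio of gamma functions is the one in equation (3.30) of Pal and Khare (2014). At the minimax rate, Proposition 5.1 gives a relaxation time of order at least $p^2/\{s^2\log^2(p/s)\}$, while Theorem 4.1 achieves $p/\{s\log^2(p/s)\}$. This agrees with the suggestion of Gruber et al. (2025) that mixing may affect Dirichlet-Laplace computations for very small $a$.

## 6. Discussion

The slow mixing of statistically optimal shrinkage priors cannot be removed by a better mixing distribution or hyperprior. A small risk requires small conditional variances for most null coordinates. These same variances limit the rate at which the sampler can turn a null coordinate into a signal. Theorem 1.1 shows that, in the normal means model, the resulting cost is determined by $p$, $s$ and the target risk.

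The results have three limitations. First, the matching upper bound is proved only for the normal means model with known variance. Its priors depend on $s$, and we have not optimized the constants. Second, the statements concern relaxation times and autocorrelations, so they do not rule out a good point estimate from a chain that has not mixed. Third, the lower bounds concern samplers that update the scales with $\beta$ held fixed, and they are not computational hardness results. Moves that integrate out $\beta$, or that change $\beta$ and $\tau$ together, lie outside this class. The global scale update of Johndrow et al. (2020) is one example. A natural next question is which moves of this type escape the bound for correlated designs.

## Appendix: Mathematical inequalities

**Proposition A1.** *Let $\rho$ be as in (4.2), and let $W$ and $h$ be continuously differentiable on $[x_1,x_2]$. Suppose that $h'+h(h+W'-\lambda)+q\le0$ on this interval. Then for every Lipschitz $\phi$,*
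$$\mathcal F_{x_1,x_2}(\phi)\ge\frac{h(x_2)\phi(x_2)^2}{\rho(x_2)}-\frac{h(x_1)\phi(x_1)^2}{\rho(x_1)}.$$

*Proof.* We have $\rho'/\rho=\lambda-W'$ and $2h\phi\phi'\le\phi'^2+h^2\phi^2$. Hence, almost everywhere,
$$\Big(\frac{h\phi^2}\rho\Big)'\le\frac{\phi'^2+\{h'+h(h+W'-\lambda)\}\phi^2}\rho\le\frac{\phi'^2-q\phi^2}\rho.$$
Integrate over $[x_1,x_2]$. $\square$

**Proposition A2.** *Let $\zeta$ denote $\beta$ in the model (1.1), or $(\beta,\sigma^2)$ in the model (3.8). Consider a stationary sampler for the joint posterior of $\zeta$, $\tau$ and any further latent variables. Suppose that each iteration consists of at most two draws of blocks of $\zeta$ from their full conditional distributions, together with any posterior-invariant updates that leave $\zeta$ unchanged. Then, for every nonconstant square integrable $f$,*
$$\operatorname{Corr}\big(f(\zeta_0),f(\zeta_m)\big)\ge1-\sqrt{2m\,\mathcal E_y(f)/\operatorname{Var}_yf}.$$

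*Proof.* Normalize $f$ to have mean zero and norm one in $L^2(\Pi_y)$. Starting from $g=f$, apply one at a time the operators whose product is the $m$-step transition operator. The final value of $\langle f,g\rangle$ is the required correlation.

An update that leaves $\zeta$ unchanged preserves $\langle f,g\rangle$ and does not increase $\|g\|$. A full conditional draw acts as a conditional expectation $P$ given variables that include $\tau$. Thus $\|f-Pf\|^2\le\mathcal E_y(f)$, and
$$|\langle f,g-Pg\rangle|=|\langle f-Pf,\,g-Pg\rangle|\le\sqrt{\mathcal E_y(f)}\,\sqrt{\|g\|^2-\|Pg\|^2}.$$
There are at most $2m$ such draws, and the decrements $\|g\|^2-\|Pg\|^2$ sum to at most one. The result follows from the Cauchy-Schwarz inequality. $\square$

**Proposition A3.** *Let $x$ have a density $\rho$ on $(x_1,x_2)$ with $\log\rho$ locally Lipschitz, and let $\mu>0$. If $(\log\rho)'\le-\mu$, then $E[x-x_1]\le1/\mu$. If $(\log\rho)'\ge\mu$, then $E[x_2-x]\le1/\mu$.*

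*Proof.* In the first case, $\int_t^{x_2}\rho\le\rho(t)/\mu$ for every $t$. Integrate over $t$. The second case follows by reflection. $\square$

## References

*A direct approach to transferring Poincaré inequalities from diffusions to Markov chains.* Preprint, arXiv:2612.42881.

Bhattacharya, A., Dunson, D. B., Pati, D. and Pillai, N. S. (2016). Sub-optimality of some continuous shrinkage priors. *Stochastic Processes and their Applications* **126** 3828–3842.

Bhattacharya, A., Pati, D., Pillai, N. S. and Dunson, D. B. (2015). Dirichlet-Laplace priors for optimal shrinkage. *Journal of the American Statistical Association* **110** 1479–1490.

Bhattacharya, S., Khare, K. and Pal, S. (2022). Geometric ergodicity of Gibbs samplers for the Horseshoe and its regularized variants. *Electronic Journal of Statistics* **16** 1–57.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society* **3** 203–268.

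Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* **97** 465–480.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Annals of Statistics* **43** 1986–2018.

Chen, M.-F. and Wang, F.-Y. (1997). Estimation of spectral gap for elliptic operators. *Transactions of the American Mathematical Society* **349** 1239–1267.

Cui, J. and Qin, Q. (2025). Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods. arXiv:2512.20041.

El Alaoui, A., Montanari, A. and Sellke, M. (2022). Sampling from the Sherrington-Kirkpatrick Gibbs measure via algorithmic stochastic localization. *IEEE Symposium on Foundations of Computer Science*.

Griffin, J. E. and Brown, P. J. (2010). Inference with normal-gamma prior distributions in regression problems. *Bayesian Analysis* **5** 171–188.

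Gruber, L., Kastner, G., Bhattacharya, A., Pati, D., Pillai, N. and Dunson, D. (2025). A note on simulation methods for the Dirichlet-Laplace prior. arXiv:2508.11982.

Johndrow, J., Orenstein, P. and Bhattacharya, A. (2020). Scalable approximate MCMC algorithms for the horseshoe prior. *Journal of Machine Learning Research* **21**(73) 1–61.

Khare, K. and Hobert, J. P. (2013). Geometric ergodicity of the Bayesian lasso. *Electronic Journal of Statistics* **7** 2150–2163.

Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81** 27–40.

Nishimura, A. and Suchard, M. A. (2023). Shrinkage with shrunken shoulders: Gibbs sampling shrinkage model posteriors with guaranteed convergence rates. *Bayesian Analysis* **18** 367–390.

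Pal, S. and Khare, K. (2014). Geometric ergodicity for Bayesian shrinkage models. *Electronic Journal of Statistics* **8** 604–645.

Park, T. and Casella, G. (2008). The Bayesian lasso. *Journal of the American Statistical Association* **103** 681–686.

Qin, Q. (2026). Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness. arXiv:2611.20513.

Rajaratnam, B. and Sparks, D. (2015). MCMC-based inference in the era of big data: a fundamental analysis of the convergence complexity of high-dimensional chains. arXiv:1508.00947.

Roberts, G. O. and Tweedie, R. L. (2001). Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *Journal of Applied Probability* **38A** 37–41.

van der Pas, S. L., Salomond, J.-B. and Schmidt-Hieber, J. (2016). Conditions for posterior contraction in the sparse normal means problem. *Electronic Journal of Statistics* **10** 976–1000.

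Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics* **44** 2497–2532.
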